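# Dynamic Anonymization by Rotation: Short Proofs of Privacy, Optimality, and Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The statistical database of Xiao and Tao answers each counting query from its own anonymized version of a table, keeping all versions $m$-invariant. Its main guarantee is that no number of queries raises an adversary's confidence in anyone's sensitive value above $1/m$. Here the adversary knows all quasi-identifiers, knows that $m$-invariance is enforced, and weighs all consistent reconstructions equally. We prove this guarantee from the definitions with a single permutation, which moves everyone to the next row of their group.

We also give short proofs of the two algorithmic results that accompany it. Under anatomy, once the first version is fixed, a greedy grouping yields an answer interval contained in that of every admissible grouping. Under generalization by bounding rectangles, finding the best grouping is NP-hard for every group size of at least three, when the number of attributes is part of the input.

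**Keywords:** Privacy, Statistical Database, $m$-invariance, Symmetry

## 1. INTRODUCTION

A hospital that wants to answer statistical questions about its patients can divide them into groups, and disclose the diseases in each group without saying who has which. Take the *microdata* in the first three columns of Table 1, where *Age* is public and *Disease* is sensitive.

| Name | Age | Disease | Rotated once | Rotated twice |
|---|---|---|---|---|
| Ann | 20 | asthma | bronchitis | colitis |
| Bob | 25 | bronchitis | colitis | asthma |
| Cal | 30 | colitis | asthma | bronchitis |
| Dee | 35 | asthma | bronchitis | colitis |
| Eve | 40 | bronchitis | colitis | asthma |
| Fay | 45 | colitis | asthma | bronchitis |

**Table 1: Microdata and its rotations**

Suppose a user asks how many patients aged 30 to 40 have asthma. The grouping {Ann, Bob, Cal}, {Dee, Eve, Fay} shows only that the answer lies in $[0,2]$. The grouping {Cal, Dee, Eve}, {Ann, Bob, Fay} shows that it is 1.

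### 1.1 Dynamic Anonymization

Xiao and Tao [8] therefore choose a new grouping for every query. They require that each person's group always show the same set of at least $m$ sensitive values, without repetition. This condition is called *$m$-invariance* [7].

Table 1 shows why it protects privacy. Replace every disease by the next one in a cycle. Every group in both groupings still shows the same diseases, yet every patient's disease has changed. The three disease columns thus explain the disclosures equally well, and a guess about one patient is right in at most one of them. Our proof is this observation, with one cycle for each set of values.

### 1.2 Contributions and Paper Organization

No statement in [8] is labeled a theorem. We take the main theorem to be the privacy guarantee, and also prove the two principal algorithmic results.

- **Privacy** (Theorem 1; Lemma 1 and Corollary 1 of [8]). In the counting model of $m$-invariance, the adversary's confidence never exceeds $1/m$, under either anatomy or generalization.
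- **Optimality** (Theorem 2; Lemma 7 of [8]). Under anatomy, and relative to the first grouping, the algorithm *A-Decompose* is optimal and its interval has a closed form.
- **Hardness** (Theorem 3; Lemma 8 of [8]). Under generalization by bounding rectangles, optimal grouping is NP-hard for each group size $k\ge3$, with an unbounded number of attributes. We also show that the problem is polynomial when that number is bounded.

The only external result used in the proofs is the NP-completeness of 3-dimensional matching.

Section 2 compares our arguments with earlier ones, and Section 3 fixes notation. Sections 4, 5 and 6 prove the three theorems. Section 7 concludes.

## 2. RELEVANCE TO PREVIOUS WORK

**The Privacy Bound.** In [8], the bound is quoted from [7]. That proof fixes a victim and divides the possible reconstructions into batches, according to the groups the victim occupies. Within each batch it compares two sensitive values at a time, by converting reconstructions that give the victim one value into reconstructions that give the other. It then sums over the batches. (This account of [7] is from memory, so Section 4.1 states the model in full.)

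Xiao, Tao and Koudas [9] use a related argument against adversaries who know the anonymization algorithm. They organize partitions into clusters, and count the ways to reassign sensitive values to the columns of a bucket.

The idea of permuting sensitive values belongs to these papers. Our simplification is to use one permutation of all reconstructions, which depends on neither the victim nor the values being compared. No batches, pairwise conversions, or counts of symmetric configurations are then needed.

Li and Zhou [3] obtain $1/m$ briefly in a model that treats each record separately and assigns equal weights to its candidate values. When everyone is reconstructed jointly, that equality is the point requiring proof, as Example 1 shows.

**Optimality and Hardness.** Anatomy and the evaluation of aggregates on it come from [6, 10]. The greedy algorithm, its closed form, and the choice of multidimensional matching as the source of hardness come from [8]. That paper omits the proofs, and we know of no published ones to compare with. Our use of one attribute per hyperedge follows Meyerson and Williams [4].

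**Other Attacks.** The bound concerns one person's value, and does not prevent learning that several people share values [1]. Nor does it cover, in general, an adversary who exploits the rule by which groupings are chosen [5, 9]. The original theorem has the same limits.

## 3. PRELIMINARIES

The microdata $T$ has one tuple per individual. A tuple consists of a vector of ordered *quasi-identifier* (QI) attributes and a value of the sensitive attribute $A^s$.

### 3.1 Anonymization Frameworks

**Definition 1 (Anonymized Version).** Let $P$ be a partition of $T$ into *groups*. An *anonymized version* based on $P$ lists, for each group, a *QI description* and the group's sensitive values, one *row* per member. Under *anatomy*, the description is the multiset of the members' QI vectors. Under *generalization*, it is an axis-parallel rectangle containing them. *MBR-generalization* uses their minimum bounding rectangle (MBR). □

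A set of individuals *fits* a description if their QI vectors could have produced it. We let the adversary see which rows form a group, even when two descriptions coincide.

### 3.2 m-Invariance

**Definition 2 ($m$-Invariance [7, 8]).** The *signature* of a group is its set of sensitive values. A partition is *$m$-unique* if each group has at least $m$ members and no repeated sensitive value. A family of $m$-unique partitions is *$m$-invariant* if, for every tuple, all the groups containing it have the same signature. The same terms apply to versions based on these partitions. □

## 4. PRIVACY PRESERVING STAT. DB.

A *counting query* specifies a rectangle $R$ in QI space, possibly unbounded, and a set $S$ of sensitive values. It counts the tuples with QI vector in $R$ and sensitive value in $S$. Its *result interval* on a version runs from the smallest to the largest count over all tables that can be anonymized into that version.

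**Definition 3 (StatDB [8]).** A *privacy preserving statistical database* answers its $i$-th query with the result interval on a version $T_i^\diamond$ of $T$, where $\{T_1^\diamond,T_2^\diamond,\dots\}$ is $m$-invariant. □

### 4.1 The Adversary

A *QI-conscious* adversary knows the individuals in $T$ and their QI vectors. As in [8], after $n$ queries we grant the adversary the whole of $T_1^\diamond,\dots,T_n^\diamond$. The notion of confidence in [8] is inherited from [7], where the adversary also knows that $m$-invariance is enforced, and counts the ways to assign rows to individuals.

Define the *label* of a row to be $(K,v)$, where $K$ is the signature of its group and $v$ is its sensitive value.

**Definition 4 (Reconstruction / Confidence).** A *reconstruction* matches the individuals bijectively to the rows of each of $T_1^\diamond,\dots,T_n^\diamond$, so that:

1. The individuals matched to the rows of a group fit its QI description.
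2. The $n$ rows matched to any one individual have the same label.

The *confidence* that individual $o$ has value $v$ is the fraction of reconstructions in which the rows of $o$ carry $v$. □

The set $W$ of reconstructions is finite, and it contains the true one.

### 4.2 The Rotation

**Theorem 1.** *For every $n\ge1$ and all $m$-invariant versions $T_1^\diamond,\dots,T_n^\diamond$, the confidence (Definition 4) that an individual $o$ has a value $v$ is at most $1/m$. In particular, the bound holds throughout any finite or infinite sequence of queries to a privacy preserving statistical database.*

**Proof.** Fix a cyclic order on each signature. This arranges the rows of every group in a cycle of at least $m$ distinct values. Given a reconstruction, let $\rho$ move every individual, in every version, to the next row of the cycle.

Nobody changes group, so Condition 1 is preserved. An individual whose rows all had label $(K,v')$ now has rows all labeled $(K,v'')$, where $v''$ follows $v'$ in $K$. So Condition 2 is preserved too. The move is reversible, and hence $\rho$ permutes $W$.

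Let $E\subseteq W$ consist of the reconstructions that give $o$ the value $v$. For any $w\in W$, the reconstructions $w,\rho w,\dots,\rho^{m-1}w$ give $o$ distinct values, so at most one lies in $E$. The sets $E,\rho^{-1}E,\dots,\rho^{-(m-1)}E$ are therefore disjoint. They have equal size, so $m|E|\le|W|$. □

An adversary who sees only the answers, even to adaptively chosen queries, sees a function of the versions and of her own random choices. Her confidence is an average of confidences bounded by Theorem 1, and obeys the same bound. For an infinite sequence of versions taken all at once, counting may be undefined, but the proof applies unchanged to any probability distribution on reconstructions that $\rho$ preserves.

The next example is not needed for the proof. It shows that the bound fails under two natural variants of Definition 4.

**Example 1.** Individuals $o_1,o_2,o_3,o_4$ have ages $1,2,2,3$. A 2-unique anatomy has one group with ages $\{1,2\}$ and values $\{a,b\}$, and another with ages $\{2,3\}$ and values $\{a,c\}$. There are 8 reconstructions, and 4 of them give $o_1$ the value $a$.

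The two reconstructions in which $o_2$ and $o_3$ both have $a$ produce the same table of named individuals. The other six produce distinct tables. Counting such tables in place of reconstructions would therefore give confidence $4/7$ that $o_1$ has $a$.

Now use this version twice, and let Condition 2 require equal values but not equal signatures. There are then $6+2^2=10$ reconstructions, and $o_1$ has $b$ in 6 of them. □

## 5. ANATOMY-BASED STAT. DB.

Fix the $m$-unique partition $P_1$ behind the first version. Call a partition $P$ *admissible* if $\{P_1,P\}$ is $m$-invariant. Any family of admissible partitions is $m$-invariant, since all signatures agree with those in $P_1$. The database may thus choose any admissible partition for each later query.

### 5.1 Buckets

**Definition 5 (Bucket / Decomposition [8]).** For a signature $K$ occurring in $P_1$, the *bucket* of $K$ is the union of the groups of $P_1$ with that signature. A *decomposition* of the bucket partitions it into groups that contain each value of $K$ exactly once. □

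The admissible partitions are exactly those obtained by decomposing every bucket. Indeed, a group with signature $K$ in an admissible partition has no repeated value, and its members all lie in the bucket of $K$. Conversely, decomposing the buckets keeps every tuple's signature and repeats no value within a group.

Fix a query $(R,S)$ and a bucket $B$ with signature $K$. Put $k=|K|$, $N=|B|/k$ and $\alpha=|K\cap S|$. Each value of $K$ occurs $N$ times in $B$, once per group of $P_1$ in $B$.

Call a tuple a *hit* if its QI vector lies in $R$. Let $\beta_i$ be the number of hits in $B$ with value $v_i$, where $K=\{v_1,\dots,v_k\}$ is numbered so that $\beta_1\le\dots\le\beta_k$.

A *selection* from a decomposition consists of $\alpha$ tuples from each group. Anatomy allows any matching of values to QI vectors, independently in each group. So the sets of tuples that can receive the values in $S$ are exactly the selections.

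**Definition 6 (A-Interval).** The *a-interval* of a decomposition runs from the smallest to the largest number of hits in a selection. □

The query's result interval is the sum of the a-intervals over all buckets. A group with $q$ hits contributes $\max\{0,q+\alpha-k\}$ and $\min\{q,\alpha\}$ to the two endpoints, so Definition 6 agrees with Definition 13 of [8].

### 5.2 Optimal Result Intervals

*A-Decompose* [8] builds $N$ groups in turn. For each group and each value of $K$, it takes an unused hit with that value if there is one, and otherwise an unused non-hit with that value.

**Theorem 2.** *The a-interval of every decomposition of $B$ contains*

$$I_B=\Big[\ \sum_{i=1}^{\alpha}\beta_i,\ \sum_{i=k-\alpha+1}^{k}\beta_i\ \Big],$$

*and the a-interval produced by* A-Decompose *equals $I_B$. Hence $\sum_B I_B$ is the shortest result interval over all anatomies based on admissible partitions.*

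**Proof.** Let $X$ consist of the tuples of $B$ carrying the first $\alpha$ values of $K$, and $Y$ of those carrying the last $\alpha$. Their numbers of hits are the endpoints of $I_B$. Both are selections from *every* decomposition, which proves the containment.

In the $j$-th group built by *A-Decompose*, the tuple with value $v_i$ is a hit exactly when $j\le\beta_i$. When a group is listed in the order $v_1,\dots,v_k$, its non-hits therefore precede its hits. So in each group $X$ takes as few hits as possible, and $Y$ takes as many as possible. □

For the query of Section 1, we have $\alpha=1$ and $\beta_1=\beta_2=\beta_3=1$, giving $[1,1]$.

The rotation also shows that, under a uniform starting belief, knowing the answers to be optimal does not break the privacy bound.

**Corollary 1.** *Suppose an adversary knows $P_1$ and the anatomy $T_1^\diamond$, and regards all assignments of values within the groups of $P_1$ as equally likely. Her confidence in any individual's value remains at most $1/m$ after she learns $\sum_B I_B$ for every query, even knowing this formula.*

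**Proof.** Apply $\rho$ to these assignments. It preserves the buckets and hits, and only permutes the hit counts among the values of each bucket. Every $I_B$ is thus unchanged. So $\rho$ permutes the assignments consistent with the answers, and the last paragraph of the proof of Theorem 1 applies to that set. □

## 6. GENERALIZATION-BASED STAT. DB.

We keep the notation of Section 5 and turn to MBR-generalization.

**Definition 7 (G-Interval [8]).** Call a group *inner* if its MBR lies in $R$, and *outer* if its MBR misses $R$. A decomposition with $n_{\rm in}$ inner and $n_{\rm out}$ outer groups has *g-interval* $[\alpha n_{\rm in},\ \alpha(N-n_{\rm out})]$. It is *g-optimal* if no decomposition has a shorter g-interval. □

### 6.1 Hardness of Computing Optimal Results

An instance of *3-dimensional matching* consists of disjoint sets $V_1,V_2,V_3$ of size $N$ and a set of triples $M\subseteq V_1\times V_2\times V_3$. Deciding whether some $N$ triples of $M$ cover all elements is NP-complete [2]. We may assume that each element lies in some triple, since otherwise the answer is no.

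**Theorem 3.** *For every fixed $k\ge3$, finding a g-optimal decomposition of a bucket with signature size $k$ is NP-hard, when the number of QI attributes is part of the input.*

**Proof.** Create a binary attribute $A_e$ for each $e\in M$. Each element $u\in V_i$ becomes a tuple with sensitive value $v_i$, having $A_e=1$ exactly when $u$ belongs to $e$. For each $i=4,\dots,k$, add $N$ tuples with value $v_i$ and all attributes equal to 1. These $kN$ tuples form a single bucket if $P_1$ is any grouping with each value once per group.

The query asks for $A^s=v_1$ and $A_e\in[0,0]$ for all $e$. Thus $\alpha=1$ and $R$ is the origin.

No tuple lies at the origin, so no group is inner. A group is outer exactly when some $A_e$ equals 1 on all its members, that is, when its three elements of $V_1\cup V_2\cup V_3$ form a triple of $M$. The added tuples can be distributed arbitrarily, one of each value per group. Hence the optimal g-interval has length zero exactly when $N$ triples of $M$ cover all elements. □

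### 6.2 Few Attributes

Lemma 8 of [8] places no bound on the number of attributes. Unless P = NP, none can be imposed.

**Proposition 1.** *If the query constrains $\lambda$ QI attributes, a g-optimal decomposition can be found in time $(N+1)^{2\lambda}$ times a polynomial in the input size.*

**Proof.** Inner groups use only hits, and outer groups use only non-hits. Any disjoint family of groups with each value once per group extends to a decomposition, because equally many tuples of each value remain. We may therefore maximize $n_{\rm in}$ and $n_{\rm out}$ separately. The maximum of $n_{\rm in}$ is $\beta_1$.

The complement of $R$ is a union of at most $2\lambda$ axis-parallel open half-spaces, called *margins* in [8]. A group is outer exactly when one margin contains all its members. Try every way to prescribe a number $y_h\in\{0,\dots,N\}$ of groups for each margin $h$. A prescription is feasible exactly when, for each value, the tuples with that value can supply $y_h$ tuples lying in each margin $h$, with no tuple used twice. This is one bipartite matching problem per value. Take a feasible prescription maximizing $\sum_h y_h$. □

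## 7. CONCLUSIONS AND FUTURE WORK

In the counting model, the privacy of dynamic anonymization follows from one fact: $m$-invariance lets all groups in all versions rotate at once. Optimality under anatomy follows from two selections common to all decompositions, and hardness under generalization from an incidence matrix.

The proof of Theorem 1 uses neither the form of the queries nor that of the QI descriptions. Corollary 1 needs only that the answers be unchanged by rotation. A natural next question is which other aggregates have optimal answers with this property that can also be computed efficiently.
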